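# Visit Complexity of Asynchronous Q-Learning: Pathwise Analysis and Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Q-learning bootstraps from whatever its table holds at the time of an update, so its accuracy appears to depend on the order in which state-action pairs are visited. We show that, under any stationary behavior policy, the visit counts alone control the error. In a $\gamma$-discounted MDP, with high probability and at all times $t$ simultaneously, the $\ell_\infty$ error of classical Q-learning is at most on the order of
$$\frac{1}{(1-\gamma)^2\sqrt{N_t}}+\frac{1}{(1-\gamma)^4N_t}$$
up to logarithmic factors, where $N_t$ is the observed number of visits to the least visited pair. This is the sharp synchronous rate with $N_t$ in place of the number of iterations. No ergodicity is assumed, and no mixing time, hitting time or stationary probability appears, even inside a logarithm. Counting visits is therefore a valid stopping rule. A variance-reduced variant improves the leading term to $(1-\gamma)^{-3/2}N^{-1/2}$ from the moment every pair has $N$ visits. The guarantee for Q-learning fails if the behavior policy has a single bit of memory.

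## 1 Introduction

Model-free methods such as Q-learning (Watkins and Dayan, 1992) store one number per state-action pair and discard each transition after using it. This economy has a price. A model-based estimate depends on the data only through transition counts, whereas a Q-learning update reads the table as it stands at that moment. A thousand updates of one pair are of little use if they all took place before its successors were learned.

Finite-sample theory deals with this by waiting until the trajectory has swept the state-action space many times. Li et al. (2022) bound the wait using the mixing time $t_{\mathsf{mix}}$ and the smallest stationary probability $\mu_{\mathsf{min}}$, or using the cover time $t_{\mathsf{cover}}$. Their adaptive learning rate also tracks the number $N_t$ of visits to the least visited pair, as a means of estimating $\mu_{\mathsf{min}}$. Unlike the three parameters, $N_t$ is observed. This suggests a question:

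> *Is Q-learning accurate as soon as every pair has been visited often enough, in whatever order the trajectory happened to produce the visits?*

At that moment the trajectory may have crossed a bottleneck only once, and its empirical distribution may be far from stationary. For asynchronous stochastic approximation in general, the answer is no (Section 3.4). For Q-learning under a stationary behavior policy, we show that it is yes.

| Algorithm | Reference | $\varepsilon$-accurate once | Behavior chain |
|---|---|---|---|
| Q-learning | Li et al. (2022) | $t\gtrsim \frac{H^5}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$, or $t\gtrsim\frac{H^5t_{\mathsf{cover}}}{\varepsilon^2}$ | ergodic |
| Q-learning | Li et al. (2024) | $t\gtrsim \frac{H^4}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$ | ergodic |
| Q-learning, $Q_0=0$ | Peng (2026b) | $t\gtrsim \frac{H^4}{\mu_{\mathsf{min}}\varepsilon^2}+t_{\mathsf{hit}}$ | irreducible |
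| Q-learning | **Theorems 1 and 2** | $N_t\gtrsim \frac{H^4}{\varepsilon^2}$ | arbitrary |
| Variance-reduced | Li et al. (2022) | $t\gtrsim \frac{H^3}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\mathsf{min}}}$ | ergodic |
| Variance-reduced | **Theorem 3** | $N_t\gtrsim \frac{H^3}{\varepsilon^2}+\frac{H^5}{\varepsilon}$ | arbitrary |

*Table 1: Guarantees for $\varepsilon\le1$, with logarithmic factors omitted. Here $H=1/(1-\gamma)$, and $t_{\mathsf{hit}}$ is the maximal expected hitting time. Peng uses that of the reversed chain, which has the same order.*

### 1.1 Main contributions

We prove that classical Q-learning is $\varepsilon$-accurate from the first moment at which every pair has $\widetilde O(H^4/\varepsilon^2)$ visits. The result is entrywise, so it is informative even if some pairs are never visited. We also give a variance-reduced algorithm, with memory linear in the table size, whose leading term is $\widetilde O(H^3/\varepsilon^2)$ visits.

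Both results rest on a fact about Markov trajectories (Theorem 4). Consider a smoothed version of the largest discounted probability, over all policies, of moving from a pair $x$ to a poorly visited pair. Up to a small offset, this quantity cannot fall faster than a power of the visit count of $x$ itself. So if it is small now, it was already small when $x$ received its recent updates.

**Comparisons with past results.** The earlier bounds in Table 1 hold after a deterministic time that depends on unknown properties of the chain. They say nothing about the random time at which the counts become large, and they are infinite for reducible chains. Our bound implies the rate of Peng (2026b), the best one we know for classical Q-learning, and extends it to every initialization (Corollary 1).

### 1.2 Paper organization and notation

Section 2 describes the model. Sections 3 and 4 state the results, and Section 5 discusses related work. Sections 6–8 contain the analyses, with supporting proofs in the appendix. Section 9 concludes.

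Inequalities and scalar functions act on vectors entrywise. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $\widetilde O(\cdot)$ also hides logarithmic factors.

## 2 Models and background

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with deterministic rewards in $[0,1]$ and $\gamma\in(0,1)$. Fix $\delta\in(0,1)$ and put
$$\mathcal X=\mathcal S\times\mathcal A,\qquad d=|\mathcal X|,\qquad H=\frac1{1-\gamma},\qquad \beta=\frac{1+\gamma}{2},\qquad \ell_k=\log\frac{8dk}{\delta}.$$
We will use that $\ell_k\ge2$, that $\ell_k/k$ and $\ell_k^2/k$ decrease in $k\ge1$, and that $d\sum_{k\ge1}e^{-2\ell_k}\le\delta/32$.

**Q-function.** For $V\in\mathbb R^{\mathcal S}$, let $PV(x)$ and $\mathsf{Var}_x(V)$ be the mean and variance of $V(s')$ under $s'\sim P(\cdot|x)$. The optimal values satisfy $Q^\star=r+\gamma PV^\star$ and $V^\star(s)=\max_aQ^\star(s,a)$. For $g\in\mathbb R^{\mathcal X}$, define
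$$\mathcal Pg(x)=\sum_{s'}P(s'|x)\max_{a'}g(s',a').$$
The operator $\mathcal P$ is monotone, subadditive and positively homogeneous.

**Sample trajectory and visit counts.** From an arbitrary $s_0$, a stationary behavior policy $\pi_{\mathsf b}$ generates $a_t\sim\pi_{\mathsf b}(\cdot|s_t)$, $x_t=(s_t,a_t)$ and $s_{t+1}\sim P(\cdot|x_t)$. We assume nothing else about this chain. Let
$$K_t(x)=\#\{0\le j<t:x_j=x\},\qquad K_t(s)=\sum_aK_t(s,a),\qquad N_t=\min_{x\in\mathcal X}K_t(x).$$

**Escape probabilities.** For a nonnegative $\varphi\in\mathbb R^{\mathcal X}$, let $\mathsf h[\varphi]$ be the unique solution of
$$h=\max\{\varphi,\ \beta\mathcal Ph\}.\tag{1}$$
The right side is a contraction in $h$. Iterating it from zero shows that each entry of $\mathsf h[\varphi]$ is monotone, convex and positively homogeneous in $\varphi$, and hence subadditive. Constant vectors are fixed by $\mathsf h$.

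Given a threshold $N$, define
$$\mathsf{esc}_t=\mathsf h\big[\mathbb 1\{K_t<N\}\big].$$
Equivalently, $\mathsf{esc}_t(x)$ is the maximum over policies of $\mathbb E[\beta^{\tau}]$, where $\tau$ is the time needed to go from $x$ to a pair $y$ with $K_t(y)<N$. It vanishes when $N_t\ge N$.

## 3 Asynchronous Q-learning on a single Markovian trajectory

### 3.1 Algorithm

Start from any $Q_0\in[0,H]^{\mathcal X}$, and write $V_t(s)=\max_aQ_t(s,a)$. At time $t$, only the entry $x_t$ changes:
$$Q_{t+1}(x_t)=(1-\eta_k)Q_t(x_t)+\eta_k\big(r(x_t)+\gamma V_t(s_{t+1})\big),\qquad k=K_{t+1}(x_t).\tag{2}$$
The learning rates $\eta_k\in[0,1]$ are deterministic and indexed by the visit count. They may be constant. All iterates stay in $[0,H]^{\mathcal X}$.

### 3.2 Theoretical guarantees for asynchronous Q-learning

**Theorem 1.** *There is a universal constant $c_0$ with the following property. Let $\varepsilon\in(0,H]$ and $T\in\mathbb N\cup\{\infty\}$. Suppose that the integer $N$ and the learning rates obey*
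$$N\ge\frac{c_0H^4\ell_N^5}{\varepsilon},\qquad\quad \frac{2^{16}H\ell_N}{k}\le\eta_k\le\frac{\min\{\varepsilon,\varepsilon^2\}}{2^{10}H^3\ell_k}\quad\text{for } \frac N6<k\le T.\tag{3}$$
*Then, with probability at least $1-\delta$,*
$$|Q_t(x)-Q^\star(x)|\le\varepsilon+H\,\mathsf{esc}_t(x)\qquad\text{for all }x\in\mathcal X\text{ and }t\le T.$$
*In particular, $\|Q_t-Q^\star\|_\infty\le\varepsilon$ at every $t\le T$ with $N_t\ge N$.*

**Number of visits.** For finite $T$ and $\varepsilon\le1$, the constant rate $\eta=\varepsilon^2/(2^{10}H^3\ell_T)$ satisfies (3) with $N=\widetilde O(H^4/\varepsilon^2)$. This is the number of iterations that synchronous Q-learning needs in the worst case (Li et al., 2024).

**Partial coverage.** A poorly visited pair affects the bound at $x$ only to the extent that it can be reached from $x$ within the effective horizon. This is the kind of guarantee that the simulation lemma gives for a model-based estimate on its set of "known" states (Kearns and Singh, 2002).

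**Reducible chains.** Suppose that the trajectory spends a long time in one region and then leaves it forever. Then $\mu_{\mathsf{min}}=0$ and $t_{\mathsf{cover}}=\infty$, but Theorem 1 applies unchanged.

### 3.3 Adaptive learning rates and a stopping rule

One schedule serves all accuracy levels.

**Theorem 2.** *Let $\eta_k=\min\{1,\,2^{18}H\ell_k/k\}$. With probability at least $1-\delta$, for all $t$ with $N_t\ge1$,*
$$\|Q_t-Q^\star\|_\infty\lesssim\frac{H^2\ell_{N_t}}{\sqrt{N_t}}+\frac{H^4\ell_{N_t}^5}{N_t}.\tag{4}$$

The learner can evaluate (4) at every step and stop when it is small enough.

Deterministic sample sizes follow by bounding the time needed to collect the visits. For an irreducible chain, let $t_{\mathsf{hit}}=\max_{x,y}\mathbb E[\min\{t\ge1:x_t=y\}\mid x_0=x]$.

**Corollary 1.** *Suppose that the chain $(x_t)$ is irreducible and $\varepsilon\le1$. Under the schedule of Theorem 2, there is $N=\widetilde O(H^4/\varepsilon^2)$ such that, with probability at least $1-2\delta$, we have $\|Q_t-Q^\star\|_\infty\le\varepsilon$ for all*
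$$t\ge\frac{2N}{\mu_{\mathsf{min}}}+2t_{\mathsf{hit}}\log\frac{ed}{\delta}.$$

### 3.4 When the order does matter

Our results use two features of the setting: the behavior policy has no memory, and the next state of one update is the current state of the next. Neither can be dropped.

**Proposition 1.** *Let $Q_0=0$, and fix any $N\ge1$ and any learning rates in $[0,1]$. In each of the following settings there is a deterministic two-state MDP for which, with probability at least $0.9$, we have $\|Q_t-Q^\star\|_\infty\ge\gamma^2H/2$ at the first time $N_t=N$.*

*(a) The behavior policy has one bit of memory.*

*(b) The entry to be updated is chosen by a separate ergodic Markov chain.*

The proof is in Appendix B.5. It also shows that, in setting (b), a burn-in of order $Ht_{\mathsf{mix}}/\mu_{\mathsf{min}}$ is necessary as $\gamma\to1$.

## 4 Extension: variance-reduced Q-learning

### 4.1 Algorithm

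Epoch-based variance reduction must cover $\mathcal X$ again in each epoch, so it need not be finished when $N_t$ first reaches $N$. We instead let each state fix its reference value separately. This combines the reference-advantage decomposition of Zhang et al. (2020) with the early settlement rule of Li et al. (2021).

Given $N$, use the two learning rates
$$\eta_k=\frac{2^{16}H\ell_N}{\max\{k,N/6\}},\qquad\eta_k'=\frac{\eta_k}{H}.$$
The following three steps run concurrently on the same trajectory.

1. Run two copies $Q^-_t,Q^+_t$ of (2), started from $0$ and $H$, with value functions $V_t^-,V_t^+$.
2. A state $s$ *settles* at the first time $V_t^+(s)-V_t^-(s)\le1$. Its reference value $\overline V_t(s)$ equals $V_t^-(s)$ up to and including that time, and is frozen afterwards.
3. Starting from $R_0=W_0=0$, and with $k=K_{t+1}(x_t)$, update
$$\begin{aligned}R_{t+1}(x_t)&=(1-\eta'_k)R_t(x_t)+\eta'_k\,\overline V_t(s_{t+1}),\\ W_{t+1}(x_t)&=(1-\eta_k)W_t(x_t)+\eta_k\,(V_t-\overline V_t)(s_{t+1}).\end{aligned}$$
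Here $V_t(s)=\max_aQ_t(s,a)$, and the output $Q_t$ is $r+\gamma(R_t+W_t)$ clipped to $[0,H]$.

The algorithm stores $O(d)$ numbers and never revisits a transition.

### 4.2 Theoretical guarantees for variance-reduced Q-learning

**Theorem 3.** *There is a universal constant $c_1$ such that, if $N\ge c_1H^4\ell_N^5$, then with probability at least $1-\delta$, at every $t$ with $N_t\ge N$,*
$$\|Q_t-Q^\star\|_\infty\lesssim\frac{H^{3/2}\ell_N}{\sqrt N}+\frac{H^5\ell_N^5}{N}.$$

Thus $\widetilde O(H^3/\varepsilon^2)$ visits per pair suffice when $\varepsilon\le H^{-2}$. This is the minimax number of samples per pair under a generative model (Azar et al., 2013).

## 5 Related works

**Finite-sample guarantees for asynchronous Q-learning.** Asymptotic convergence allows any order of updates that visits every pair infinitely often (Tsitsiklis, 1994). Finite-time bounds have required repeated coverage (Even-Dar and Mansour, 2003; Beck and Srikant, 2012) or mixing (Qu and Wierman, 2020; Li et al., 2022, 2024).

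The closest work is by Peng (2026a,b), who obtains an additive hitting-time burn-in for TD learning and for zero-initialized Q-learning. Those papers also exploit the fact that updates follow the transitions, and they also reverse excursions. Their argument bounds the expected duration of a backward dependency path under one fixed policy. Ours controls realized counts, uniformly over policies. The quadratic function used in Lemma 5 appears in Peng (2026b).

**Visit counts and stopping rules.** Rescaled linear rates indexed by visit counts appear in Jin et al. (2018). Even-Dar et al. (2006) derive stopping conditions from upper and lower Q-tables, and Bonnerjee and Ramdas (2026) construct anytime-valid envelopes for iterative algorithms, including Q-learning. Chan et al. (2021) use the time needed to visit every state $k$ times to analyze the estimation of a transition matrix, where order plays no role. We know of no earlier bound for the ordinary Q-learning iterate on a trajectory that depends on the counts alone.

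## 6 Analysis of asynchronous Q-learning

### 6.1 Slow decay of escape probabilities

Fix an integer $n\ge3$, and set
$$L=\ell_n,\qquad\theta=\frac1{32H},\qquad\lambda=256L,\qquad\zeta=\frac{C_0H^3L^5}{n},$$
where $C_0\ge1$ is a large universal constant. Note that $\gamma=1-32\theta$ and $\beta=1-16\theta$. We smooth the escape probability by defining
$$\phi(k)=\min\{1,(2n/k)^L\},\qquad h_t=\mathsf h[\phi(K_t)],\qquad g_t=h_t+\zeta,$$
with $\phi(0)=1$. The vector $h_t\in[0,1]^{\mathcal X}$ is nonincreasing in $t$, and $h_t(x)=1$ if $K_t(x)\le2n$. By (1), $\beta\mathcal Pg_t\le g_t$.

Since $k^L\phi(k)$ is nondecreasing, Bernoulli's inequality gives
$$\phi(k)-\phi(k')\le\phi(k)\min\{1,\ L(k'-k)/k'\}\qquad(0\le k<k').\tag{5}$$

The main step is the following result, which concerns the trajectory alone.

**Theorem 4.** *With probability at least $1-\delta/2$, for all $x\in\mathcal X$ and all $u\le t$ with $K_u(x)\ge n$,*
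$$g_u(x)\le(1+\theta)\Big(\frac{K_t(x)}{K_u(x)}\Big)^{\lambda}g_t(x).\tag{6}$$

The proof cuts the trajectory into excursions from $x$. It shows that no single excursion lowers $h_t(x)$ by much, and that the $k$-th excursion removes only an $O(L/k)$ fraction of it on average.

### 6.2 Proof of Theorem 4

**Reduction to irreducible chains.** Mix $P$ and $\pi_{\mathsf b}$ with uniform distributions, using a weight that tends to zero. There are finitely many trajectories of a given length, their probabilities converge, and $h_t$ is continuous in $P$. A trajectory that violates (6) therefore also violates it for all small weights. Hence the irreducible case implies the general case on every finite horizon, and so for all time. We assume irreducibility in this subsection and in Appendices A, B.1 and B.2.

**Excursions.** For a fixed pair $x$, let $\sigma_k=\min\{t:K_t(x)=k\}$. The $k$-th excursion is $(x_{\sigma_k},\dots,x_{\sigma_{k+1}-1})$, which ends at $x$. The excursions with $k\ge1$ are i.i.d. The $k$-th is independent of the $\sigma$-field $\mathcal G_k$ generated by $x_0,\dots,x_{\sigma_k-1}$.

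We need two lemmas. The first says that if few of the visits to a pair are recent, then the same holds on average for its successors, whichever actions are chosen there.

**Lemma 1.** *For $u\le t$, let $F_{u,t}(y)=1-K_u(y)/K_t(y)$ if $K_t(y)\ge n$, and $F_{u,t}(y)=0$ otherwise. There is a universal $C_1$ such that, with probability at least $1-\delta/4$,*
$$\beta\mathcal PF_{u,t}(x)\le F_{u,t}(x)+\frac{C_1HL^3}{n}\qquad\text{for all }u\le t\text{ and all }x\text{ with }K_t(x)\ge n.$$

**Lemma 2.** *For each $x$ and $k\ge n$ there is an event $\mathcal D_k\in\mathcal G_k$ on which*
$$\mathbb E\big[h_{\sigma_k}(x)-h_{\sigma_{k+1}}(x)\mid\mathcal G_k\big]\le\frac{64L}{k+1}\,h_{\sigma_k}(x).$$
*With probability at least $1-\delta/32$, all these events hold.*

**Step 1: one excursion has a small effect.** Work on the event of Lemma 1. Fix $u\le t$, and put
$$D=h_u-h_t,\qquad F=F_{u,t},\qquad D^\star=\max_y\,\{D(y)-LF(y)\}.$$
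If $K_t(y)\le2n$, then $D(y)=0$. Otherwise (1) and (5) give $D(y)\le\max\{LF(y),\beta\mathcal PD(y)\}$.

If $D^\star>0$, a maximizer $y$ must therefore satisfy $K_t(y)>2n$ and
$$D(y)\le\beta\mathcal PD(y)\le\beta D^\star+L\beta\mathcal PF(y)\le\beta D^\star+LF(y)+\frac{C_1HL^4}{n}.$$
Thus $D^\star\le2C_1H^2L^4/n$. Taking $u=\sigma_k$ and $t=\sigma_{k+1}$, for which $F(x)=1/(k+1)$, yields
$$h_{\sigma_k}(x)-h_{\sigma_{k+1}}(x)\le b:=\frac{(2C_1+1)H^2L^4}{n}\qquad(k\ge n).\tag{7}$$

**Step 2: adding up the effects.** For $k\ge n$, define
$$v_k=g_{\sigma_k}(x),\qquad X_k=\mathbb 1_{\mathcal D_k}\frac{\min\{v_k-v_{k+1},\,b\}}{v_k},\qquad\rho=\frac b\zeta=\frac{2C_1+1}{C_0HL}.$$
The variable $X_k$ is $\mathcal G_{k+1}$-measurable. Without conditioning on any event, we have
$$0\le X_k\le\rho,\qquad \mathbb E[X_k|\mathcal G_k]\le \frac{64L}{k+1},\qquad \sum_kX_k\le\frac1\zeta.$$

Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\rho^{-1}\sum_{j=\iota}^{k-1}(X_j-2\mathbb E[X_j|\mathcal G_j])\big)$ is a supermartingale from any stopping index $\iota\ge n$. By the maximal inequality, with probability at least $1-e^{-2L}$,
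$$\sum_{j=\iota}^{k-1}X_j\le128L\log\frac k\iota+2L\rho\qquad\text{for all }k\ge\iota.\tag{8}$$

Apply this to the stopping indices $\iota_l=\min\{i\ge n:\sum_{j=n}^{i-1}X_j\ge l\rho\}$, $l=0,1,\dots$. Only those with $l\le1/b<n$ can be finite. A union bound over $x$ and $l$ costs at most $dne^{-2L}\le\delta/64$.

Starting from any $i\ge n$, the sum grows by at most $2\rho$ until the next such index. Hence (8) implies
$$\sum_{j=i}^{k}X_j\le128L\log\frac ki+(2L+3)\rho\qquad\text{for all }n\le i\le k.$$

On the events of Lemmas 1 and 2, (7) gives $v_{j+1}=(1-X_j)v_j\ge e^{-2X_j}v_j$, because $\rho\le1/2$ for large $C_0$. If $K_u(x)=i\ge n$ and $K_t(x)=k$, then $\sigma_i\le u$ and $t<\sigma_{k+1}$. Therefore
$$\frac{g_u(x)}{g_t(x)}\le\frac{v_i}{v_{k+1}}\le\Big(\frac ki\Big)^{256L}e^{(4L+6)\rho}.$$
The last factor is at most $1+\theta$ when $C_0$ is large. The failure probabilities sum to less than $\delta/2$. ∎

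### 6.3 Proof of Theorem 1

Take $n=\lfloor N/6\rfloor$. For $k\ge N$ we have $\phi(k)\le3^{-L}\le1/n$. Monotonicity and subadditivity of $\mathsf h$ then give
$$g_t\le\mathsf{esc}_t+2\zeta.\tag{9}$$

The $i$-th update of $x$ reads the table at time $\tau_i=\sigma_i-1$. Define the weights
$$\omega_{n,k}=\prod_{j=n+1}^k(1-\eta_j),\qquad\omega_{i,k}=\eta_i\prod_{j=i+1}^k(1-\eta_j)\quad(n<i\le k),$$
which sum to one. **From now on, $\sum_i$ runs over $n<i\le k$.**

The next lemma turns Theorem 4 into a bound on outdated information.

**Lemma 3.** *Let $\vartheta\in(0,1]$ and $k=K_t(x)>2n$. Suppose that $8\lambda/(\vartheta j)\le\eta_j\le1$ for $n<j\le k$. Then $\omega_{n,k}\le1/n$, and on the event of Theorem 4,*
$$\sum_i\omega_{i,k}\,\mathcal Pg_{\tau_i}(x)\le\frac{(1+\theta)(1+\vartheta)}{\beta}\,g_t(x).$$

The noise is handled by a standard martingale bound.

**Lemma 4.** *Let $Y_t\in[-H,H]^{\mathcal S}$ be determined by $x_0,\dots,x_t$. Let $0<\kappa\le1/(2H)$, and suppose that $\omega_{i,k}\le\bar\eta/\ell_k$ for $n<i\le k\le T$. With probability at least $1-\delta/16$, for all $x$ and all $k\le T$ with $\sigma_k<\infty$,*
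$$\Big|\sum_i\omega_{i,k}\big(Y_{\tau_i}(s_{\tau_i+1})-PY_{\tau_i}(x)\big)\Big|\le\kappa\sum_i\omega_{i,k}\mathsf{Var}_x(Y_{\tau_i})+\frac{2\bar\eta}{\kappa}.$$
*This also holds with $n=0$.*

The resulting recursions are solved by a deterministic comparison.

**Lemma 5.** *Assume the event of Theorem 4 and the lower bound on $\eta_k$ in (3). Let $M,\kappa,\alpha\ge0$. Suppose that nonnegative vectors $e_t$, $t\le T$, satisfy $e_t(x)\le M$ when $K_t(x)\le2n$, and*
$$e_t(x)\le\gamma(1+\theta)\sum_i\omega_{i,k}\mathcal Pe_{\tau_i}(x)+2\kappa\mathsf{Var}_x(V^\star)+\alpha+\theta Mg_t(x)\tag{10}$$
*when $k=K_t(x)>2n$. Then, for all $t\le T$,*
$$e_t\le Mg_t+10\kappa H^2+2H\alpha.$$
*If $M=0$, the terms containing $g_t$ are omitted, the first sentence is not needed, and $n=0$ is allowed.*

Now let $e_t=|Q_t-Q^\star|\le H$. For $k=K_t(x)>2n$, unrolling (2) gives
$$\begin{aligned}(Q_t-Q^\star)(x)={}&\omega_{n,k}(Q_{\sigma_n}-Q^\star)(x)+\gamma\sum_i\omega_{i,k}P(V_{\tau_i}-V^\star)(x)\\&+\gamma\sum_i\omega_{i,k}\big(V_{\tau_i}(s_{\tau_i+1})-PV_{\tau_i}(x)\big).\end{aligned}\tag{11}$$
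For every time $u$,
$$P|V_u-V^\star|\le\mathcal Pe_u,\qquad\mathsf{Var}_x(V_u)\le2\mathsf{Var}_x(V^\star)+2H\mathcal Pe_u(x).$$

Choose
$$\bar\eta=\frac{\min\{\varepsilon,\varepsilon^2\}}{2^{10}H^3},\qquad\kappa=\frac{\min\{1,\varepsilon\}}{64H^2},$$
so that $2\kappa H\le\theta$. Since $\eta_j\ge1/j$ for $j>n$, we have
$$\omega_{i,k}\le\eta_i\frac ik\le\frac{\bar\eta\, i}{k\,\ell_i}\le\frac{\bar\eta}{\ell_k}.$$
Apply Lemma 3 to the first term of (11), and Lemma 4 with $Y_t=V_t$ to the last. This yields (10) with $M=H$ and $\alpha=H/n+2\bar\eta/\kappa$.

By Lemma 5 and (9), with probability at least $1-\delta$,
$$e_t\le H\,\mathsf{esc}_t+\Big(2H\zeta+\frac{2H^2}n\Big)+10\kappa H^2+\frac{4H\bar\eta}\kappa.$$
Each of the last two terms is at most $\varepsilon/4$. The bracket is at most $\varepsilon/2$ when $c_0$ is large. ∎

## 7 Analysis under adaptive learning rates

**Proof of Theorem 2.** For $N\in\{2,4,8,\dots\}$ and a large constant $C$, set
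$$\varepsilon_N=C\Big(\frac{H^2\ell_N}{\sqrt N}+\frac{H^4\ell_N^5}{N}\Big).$$
Accuracy $\varepsilon_N$ is automatic if $\varepsilon_N>H$. Otherwise, apply Theorem 1 with $T=\infty$ and confidence level $\delta/N$. This replaces $\ell_k$ by $\ell_k'=\ell_k+\log N$.

For $k>N/6$ we have
$$\ell'_k\le2\ell_k,\qquad\ell'_N\le2\ell_N\le4\ell_k,\qquad\ell_k^2/k\le6\ell_N^2/N.$$
Also $\min\{\varepsilon_N,\varepsilon_N^2\}\ge CH^4\ell_N^2/N$. For large $C$, the first condition in (3) therefore holds, and $2^{18}H\ell_k/k$ lies between the two bounds in the second. In particular it is below one, so it equals $\eta_k$.

The failure probabilities $\delta/N$ sum to $\delta$. Choosing $N\in(N_t/2,N_t]$ gives (4) when $N_t\ge2$. The case $N_t=1$ is trivial. ∎

**Proof of Corollary 1.** Let $\tau\ge1$ be the hitting time of a pair $y$, from any start. The inequality $\tau^j\le j\sum_{i=0}^{\tau-1}(\tau-i)^{j-1}$ and the Markov property give $\mathbb E\tau^j\le j!\,t_{\mathsf{hit}}^{j-1}\mathbb E\tau$ by induction. Hence
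$$\mathbb Ee^{\tau/(2t_{\mathsf{hit}})}\le1+\mathbb E\tau/t_{\mathsf{hit}}.$$
The first hit has mean at most $t_{\mathsf{hit}}$, and each return has mean at most $1/\mu_{\mathsf{min}}$. Thus
$$\mathbb P\{K_t(y)<N\}\le\exp\Big(1+\frac{N}{\mu_{\mathsf{min}}t_{\mathsf{hit}}}-\frac t{2t_{\mathsf{hit}}}\Big)\le\frac\delta d$$
for the stated $t$. Take a union bound over $y$, note that $N_t$ is nondecreasing, and apply Theorem 2. ∎

## 8 Analysis of variance-reduced Q-learning

We prove Theorem 3. Take $n=\lfloor N/6\rfloor$ and $T=\infty$, and let $\omega'_{i,k}$ be the weights built from $\eta'$.

Both schedules obey $\eta_{k-1}(1-\eta_k)\le\eta_k$, so each update weight at count $k$ is at most the $k$-th learning rate. Consequently
$$\omega_{i,k}\le\frac{\bar\eta}{\ell_k},\qquad\omega'_{i,k}\le\frac{\bar\eta}{H\ell_k},\qquad\text{where }\bar\eta=\frac{6\cdot2^{16}H\ell_N^2}{N}.$$
For large $c_1$ we have $\bar\eta\le2^{-10}H^{-3}$. Lemma 3 applies to $\omega$ with $\vartheta=\theta$, and to $\omega'$ with $\vartheta=1$. We use Theorem 4 once and Lemma 4 four times, so the total failure probability is below $\delta$. Put $\kappa_0=1/(64H^2)$.

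### 8.1 The reference values

Let $Q_t^\circ$ follow (2) from $Q_0^\circ=Q^\star$. Expansion (11) with $n=0$ has no initial term. Lemmas 4 and 5, with $n=M=0$ and $\kappa=\kappa_0$, give
$$\|Q^\circ_t-Q^\star\|_\infty\le10\kappa_0H^2+4H\bar\eta/\kappa_0\le1\qquad\text{for all }t.$$
The update (2) is monotone, so $Q_t^-\le Q_t^\circ\le Q_t^+$. Writing $\Gamma_t=V_t^+-V_t^-\in[0,H]^{\mathcal S}$, we obtain $|V_t^--V^\star|\le1+\Gamma_t$.

A settled reference value is thus within $2$ of $V^\star$, and in all cases $|\overline V_t-V^\star|\le2+\Gamma_t$. It follows that
$$(\overline V_t-V^\star)^2\le8+2H\Gamma_t,\qquad|\overline V_u-\overline V_t|\le5\Gamma_u+\Gamma_t\quad(u\le t).\tag{12}$$
For the second bound, note that either the state has settled by time $u$, so the left side is zero, or $\Gamma_u>1$ at that state.

Next let $Z_t=Q_t^+-Q_t^-$. We have $P\Gamma_u\le\mathcal PZ_u$ and $\mathsf{Var}_x(\Gamma_u)\le H\mathcal PZ_u(x)$. Unroll the difference of the two recursions, and apply Lemma 4 to $\Gamma_t$ with parameter $\kappa_0$. This gives (10) for $Z_t$, with $M=H$, $\kappa=0$ and $\alpha=H/n+2\bar\eta/\kappa_0$. By Lemma 5,
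$$Z_t\le Hg_t+2H^2/n+256H^3\bar\eta\lesssim Hg_t,$$
where we used $g_t\ge\zeta$ and $\ell_N\le2L$. Lemma 3 and $\beta\mathcal Pg_t\le g_t$ now give, for $k=K_t(x)>2n$,
$$P\Gamma_t(x)+\sum_i(\omega_{i,k}+\omega'_{i,k})P\Gamma_{\tau_i}(x)\lesssim Hg_t(x).\tag{13}$$

### 8.2 The output

Let $e_t=|Q_t-Q^\star|\le H$. Clipping does not increase the error, so $e_t\le\gamma|R_t+W_t-PV^\star|$. For $k=K_t(x)>2n$, unrolling both averages gives
$$\begin{aligned}(R_t+W_t-PV^\star)(x)={}&\sum_i\omega_{i,k}P(V_{\tau_i}-V^\star)(x)+\sum_i(\omega'_{i,k}-\omega_{i,k})P(\overline V_{\tau_i}-\overline V_t)(x)+E+E'\\&+\omega'_{n,k}(R_{\sigma_n}-P\overline V_t)(x)+\omega_{n,k}(W_{\sigma_n}+P\overline V_t-PV^\star)(x).\end{aligned}$$
Here $E$ and $E'$ are the noise sums of Lemma 4, for $(V-\overline V,\omega)$ and $(\overline V,\omega')$ respectively.

The last line is at most $3H/n$ in absolute value. By (12) and (13), the second sum is $O(Hg_t(x))$.

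For the noise, choose $\kappa_1=\min\{\sqrt{\bar\eta},\kappa_0\}$ and $\kappa_2=\sqrt{\bar\eta}/H$. Both are at most $1/(2H)$. Lemma 4 and (12) give
$$\begin{aligned}|E|&\le\kappa_1\sum_i\omega_{i,k}\big(2H\mathcal Pe_{\tau_i}(x)+16+4HP\Gamma_{\tau_i}(x)\big)+\frac{2\bar\eta}{\kappa_1},\\|E'|&\le\kappa_2\sum_i\omega'_{i,k}\big(2\mathsf{Var}_x(V^\star)+16+4HP\Gamma_{\tau_i}(x)\big)+\frac{2\bar\eta}{H\kappa_2}.\end{aligned}$$
By (13), the terms containing $\Gamma$ are again $O(Hg_t(x))$. Hence (10) holds with $\kappa=\kappa_2$, with $M=CH^2$ for a large constant $C$, and with
$$\alpha\lesssim H/n+\sqrt{\bar\eta}+H^2\bar\eta.$$

When $N_t\ge N$, (9) gives $g_t\le2\zeta$. Lemma 5 then yields
$$\|e_t\|_\infty\lesssim H^2\zeta+H\sqrt{\bar\eta}+H^3\bar\eta\lesssim\frac{H^{3/2}\ell_N}{\sqrt N}+\frac{H^5\ell_N^5}{N}.\qquad∎$$

## 9 Discussion

Under a stationary behavior policy, the parameters of the behavior chain are needed only to predict how long the visits take to collect. Once they are collected, the counts certify the accuracy of Q-learning.

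We have not optimized constants or logarithmic factors. We do not know whether the second term in Theorem 3 can be reduced enough to reach the minimax rate for all $\varepsilon\le1$. It would also be interesting to learn what replaces $N_t$ for slowly changing behavior policies, which lie between Theorem 1 and Proposition 1.

## Appendix A: Preliminaries on excursions

Fix $x$. Let $\mu$ be the stationary distribution, and put $\mu(s)=\sum_a\mu(s,a)$. For a pair or a state $z$, let $\xi_k(z)$ be the number of visits to $z$ in the $k$-th excursion. Write
$$\Xi_k(z)=\sum_{j=1}^k\xi_j(z),\qquad m(z)=\mathbb E\xi_1(z)=\frac{\mu(z)}{\mu(x)},\qquad p(z)=\mathbb P\{\xi_1(z)\ge1\}.$$
The expression for $m(z)$ is the cycle formula for stationary distributions. By the strong Markov property, $\xi_1(z)$ conditioned on being positive is geometric with mean $m(z)/p(z)$. Hence $\mathbb E\xi_1(z)^2\le2m(z)^2/p(z)$.

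**Lemma 6.** *With probability at least $1-\delta/32$, for all $x$, all $z\in\mathcal X\cup\mathcal S$ and all $k\ge1$,*
$$p(z)<32L/k\qquad\text{or}\qquad\Xi_k(z)\ge km(z)/2.\tag{14}$$

*Proof.* Drop the argument $z$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-p\xi_1/(4m)}\le e^{-3p/16}$. Thus $\exp\big(\frac{3kp}{16}-\frac{p\,\Xi_k}{4m}\big)$ is a supermartingale started at one. If (14) fails, it exceeds $e^{kp/16}\ge e^{2L}$. The maximal inequality and a union bound give a failure probability of at most $2d^2e^{-2L}\le\delta/32$. ∎

The next lemma shows that one excursion cannot supply a large share of the visits to the successors of $x$, however long it lasts.

**Lemma 7.** *With probability at least $1-\delta/32$, for all $x$ and $k\ge1$,*
$$A_k:=\sum_{s}P(s|x)\Big(\frac{\xi_k(s)}{m(s)}+\frac{\mathbb 1\{\xi_k(s)\ge1\}}{p(s)}\Big)\le14\ell_k.$$

*Proof.* By stationarity, $\widetilde P(y|s)=\mu(y)P(s|y)/\mu(s)$ is a distribution over $y\in\mathcal X$. Consider an excursion $(y_1,\dots,y_J)$ with states $u_1,\dots,u_J$, and put $y_0=y_J=x$. Its probability is
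$$\prod_{j=1}^JP(u_j|y_{j-1})\frac{\mu(y_j)}{\mu(u_j)}=\prod_{j=1}^J\widetilde P(y_{j-1}|u_j).$$
Read backwards, its states therefore form a killed Markov chain. At state $s$, this chain draws $y\sim\widetilde P(\cdot|s)$. It dies if $y=x$, and otherwise moves to the state of $y$. The killing probability is
$$q(s)=\widetilde P(x|s)=P(s|x)/m(s).$$
By irreducibility, the chain dies almost surely from every start.

Let $G(u,s)$ be its expected number of visits to $s$ when started at $u$. Then
$$\sum_sG(u,s)q(s)=1,\qquad G(u,s)=\mathbb P_u\{\text{visit }s\}\,G(s,s).$$
In particular $m(s)=p(s)G(s,s)$. So $A_k$ has the law of the path functional
$$A=\sum_sq(s)\big(\xi(s)+G(s,s)\mathbb 1\{\xi(s)\ge1\}\big),$$
where $\xi$ counts the visits of the killed chain. The two identities show that $\mathbb E_uA=2$ for *every* start $u$.

We finish with Khas'minskii's argument. The functional is monotone and subadditive under concatenation of paths. Stop at the first step at which its running value exceeds $4j$. If $A>4(j+1)$, the path from that step onward, inclusive, has value above $4$. By the strong Markov property and Markov's inequality, this has conditional probability at most $1/2$.

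Hence $\mathbb P\{A>4j\}\le2^{-j}$. Taking $j=\lceil3\ell_k\rceil$ gives $\mathbb P\{A_k>14\ell_k\}\le e^{-2\ell_k}$, and a union bound completes the proof. ∎

## Appendix B: Proofs of technical results

### B.1 Proof of Lemma 1

For $u\le t$ and a pair or state $z$, let $f(z)=1-K_u(z)/K_t(z)$, with $f(z)=0$ if $K_t(z)=0$. We show that, with probability at least $1-\delta/4$, for all $u\le t$ and all $x=(s,a)$ with $K_t(x)\ge n$,
$$\sum_{s'}P(s'|x)f(s')\le(1+\theta)f(x)+\frac{CL^3}{\theta n},\tag{15}$$
$$f(x)\le(1+3\theta)f(s)+\frac{CL}{\theta n}.\tag{16}$$
Inequality (16) bounds $\max_{a'}F_{u,t}(s',a')$ in terms of $f(s')$. Averaging this bound with (15) proves the lemma, since $\beta(1+\theta)(1+3\theta)\le1$. Below, $i=K_u(x)$ and $k=K_t(x)$.

**Proof of (15).** The case $i=0$ is trivial, because then $f(x)=1$. Otherwise $\sigma_i\le u\le t<\sigma_{k+1}$. With the convention $0/0=0$, this gives
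$$\sum_{s'}P(s'|x)f(s')\le\sum_{j=i}^kw_j,\qquad w_j:=\sum_{s'}P(s'|x)\frac{\xi_j(s')}{\Xi_k(s')}.$$

Under the first alternative in (14), the ratio $\xi_j(s')/\Xi_k(s')$ is at most $32L\,\mathbb 1\{\xi_j(s')\ge1\}/(kp(s'))$. Under the second, it is at most $2\xi_j(s')/(km(s'))$. On the events of Lemmas 6 and 7, therefore,
$$w_j\le\frac{32L}kA_j\le\bar w:=\frac{448L\ell_k}k\qquad(1\le j\le k).$$

Now fix deterministic $1\le i\le k$, and do not condition on those events. The variables $\min\{w_j,\bar w\}$, $1\le j\le k$, are exchangeable, and their sum is at most one. Given their multiset, the last $k-i+1$ of them are a sample without replacement.

By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of the sum of such a sample is at most its value under sampling with replacement. Thus
$$\mathbb E\exp\Big(\frac\theta{\bar w}\sum_{j=i}^k\min\{w_j,\bar w\}\Big)\le\exp\Big((e^\theta-1)\frac{k-i+1}{k\bar w}\Big).$$
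Since $e^\theta-1\le\theta+\theta^2$, with probability at least $1-e^{-3\ell_k}$,
$$\sum_{j=i}^k\min\{w_j,\bar w\}\le(1+\theta)\frac{k-i+1}k+\frac{3\ell_k\bar w}\theta.$$
A union bound over $x,i,k$ costs at most $\delta/32$. As $f(x)=(k-i)/k$ and $\ell_k^2/k\le L^2/n$, this proves (15).

**Proof of (16).** Let $B_0=0$ and $B_j=K_{\sigma_j}(s)$. The increments of $B_j$ are i.i.d. geometric with mean $m=1/\pi_{\mathsf b}(a|s)$. For $|v|\le1/2$, such an increment $\xi$ obeys
$$\mathbb Ee^{v\xi/m}=\frac1{1-m(1-e^{-v/m})}\le\frac1{1-v}\le e^{v+v^2}.$$
Apply Chernoff's bound with $v=\pm\theta$ and take a union bound. With probability at least $1-\delta/32$, for all $x$ and $0\le j\le k$,
$$\Big|\frac{B_k-B_j}m-(k-j)\Big|\le\theta(k-j)+\frac{3\ell_k}\theta.$$

If $i=k$, then $f(x)=0$. Otherwise $u<\sigma_{i+1}\le\sigma_k\le t$, so $f(s)B_k\ge B_k-B_{i+1}$. Hence
$$(1-\theta)(k-i-1)\le(1+\theta)kf(s)+6\ell_k/\theta.$$
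Dividing by $(1-\theta)k$ gives (16). ∎

### B.2 Proof of Lemma 2

Let $\mathcal D_k$ be the event that (14) holds at index $k-1$, for this $x$ and every $z$. It belongs to $\mathcal G_k$, and Lemma 6 gives the probability claim.

Since $K_{\sigma_k}(y)\ge\Xi_{k-1}(y)$, inequality (5) shows that on $\mathcal D_k$, for each pair $y$,
$$\mathbb E\Big[1-\frac{\phi(K_{\sigma_{k+1}}(y))}{\phi(K_{\sigma_k}(y))}\,\Big|\,\mathcal G_k\Big]\le\min\Big\{p(y),\frac{Lm(y)}{K_{\sigma_k}(y)}\Big\}\le\frac{32L}{k-1}\le\frac{64L}{k+1}.$$
Because $\mathsf h$ is convex, monotone and positively homogeneous, Jensen's inequality yields
$$\mathbb E[h_{\sigma_{k+1}}|\mathcal G_k]\ge\mathsf h\Big[\mathbb E[\phi(K_{\sigma_{k+1}})|\mathcal G_k]\Big]\ge\Big(1-\frac{64L}{k+1}\Big)h_{\sigma_k}.\qquad∎$$

### B.3 Proofs of Lemmas 3 and 4

**Lemma 3.** First,
$$\omega_{n,k}\le\exp\Big(-\sum_{j=n+1}^{2n}\frac{8\lambda}{j}\Big)\le e^{-4\lambda}\le\frac1n.$$
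Next, $\beta\mathcal Pg_{\tau_i}\le g_{\tau_i}$ and $K_{\tau_i}(x)=i-1\ge n$. By (6), it suffices to show that
$$S_k:=\sum_i\omega_{i,k}\Big(\frac k{i-1}\Big)^\lambda\le1+\vartheta.$$
We have $S_n=0$ and $S_j=\big(\frac j{j-1}\big)^\lambda\big((1-\eta_j)S_{j-1}+\eta_j\big)$. The hypothesis forces $j\ge8\lambda$, so $\big(\frac j{j-1}\big)^\lambda\le1+4\lambda/j$. If $S_{j-1}\le1+\vartheta$, then
$$S_j\le1+\vartheta-\vartheta\eta_j+8\lambda/j\le1+\vartheta.\qquad∎$$

**Lemma 4.** Fix $x$ and $k$. Multiply the $i$-th summand by $\pm\kappa\ell_k/\bar\eta$ and call the result $D_i$, with $D_i=0$ if $\tau_i=\infty$. These are martingale differences with $|D_i|\le1$. Their conditional variances satisfy
$$\nu_i\le\kappa^2(\ell_k/\bar\eta)\,\omega_{i,k}\mathsf{Var}_x(Y_{\tau_i}).$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E\exp\sum_i(D_i-\nu_i)\le1$. So $\sum_iD_i\le\sum_i\nu_i+2\ell_k$, except with probability $e^{-2\ell_k}$. Rescale, and take a union bound over the sign, $x$ and $k$. ∎

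### B.4 Proof of Lemma 5

The function $\psi(v)=2Hv-v^2$ is increasing and $2H$-Lipschitz on $[0,H]$. Put $U=\psi(Q^\star)\in[0,H^2]^{\mathcal X}$. Since $PV^\star\le Q^\star+1$,
$$\mathcal PU(x)+\mathsf{Var}_x(V^\star)=\psi(PV^\star(x))\le U(x)+2H.\tag{17}$$

Let $c=2H(\alpha+4\kappa H)$. We prove by induction on $t$ that
$$e_t\le Mg_t+2\kappa U+c,$$
which implies the lemma. If $K_t(x)\le2n$, this holds at $x$ because $g_t(x)\ge1$.

Otherwise, every $\tau_i$ in (10) is smaller than $t$, so the induction hypothesis applies to $e_{\tau_i}$. The lower bound in (3) allows $\vartheta=\theta$ in Lemma 3. Moreover,
$$\frac{\gamma(1+\theta)^3}\beta\le(1-16\theta)(1+\theta)^3\le1-\theta,\qquad\gamma(1+\theta)\le1-\frac1{2H}.$$
Substituting into (10) and using (17) gives
$$\begin{aligned}e_t(x)&\le(1-\theta)Mg_t(x)+2\kappa\big(U(x)+2H\big)+\Big(1-\frac1{2H}\Big)c+\alpha+\theta Mg_t(x)\\&=Mg_t(x)+2\kappa U(x)+c.\end{aligned}$$
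When $M=0$, neither $g_t$ nor Lemma 3 is used. ∎

### B.5 Proof of Proposition 1

The states are $1$ and $2$, and every action leads to the other state. A bit $j\in\{1,2\}$ flips with probability $p=1/(40N)$ after each step. Call a maximal interval on which $j$ is constant a *stretch*.

- In (a), the actions are $0$ and $1$, the reward is $r(s,a)=a$, and the policy plays $1$ exactly when $s=j$.
- In (b), there is one action, the reward is $1$, and the entry updated is that of state $j$.

In both cases $V^\star\equiv H$.

Suppose that $Q\le M$ at the start of a stretch, where $\gamma/(1-\gamma^2)\le M\le H$. Then the bounds
$$V(j)\le1+\gamma M,\qquad V(3-j)\le M$$
persist throughout the stretch. Indeed, every target at state $j$ is at most $1+\gamma M$. In (a), every target at state $3-j$ is at most $\gamma(1+\gamma M)\le M$. In (b), that state is not updated.

Start from $M=\gamma/(1-\gamma^2)$ and iterate $M\mapsto1+\gamma M$. During the $i$-th stretch, the error is at least $\gamma^iH/(1+\gamma)\ge\gamma^iH/2$.

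With probability at least $1-4Np=0.9$, each of the first two stretches lasts at least $2N$ steps. Then $N_t$ reaches $N$ during the second stretch, which proves the proposition.

Finally, in (b) we have $\mu_{\mathsf{min}}=1/2$, and $t_{\mathsf{mix}}$ is of order $1/p$. As $\gamma\to1$, reducing the error below $H/4$ requires at least order $H$ stretches, each of mean length $1/p$. ∎
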